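\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{question}{Question}
\newtheorem{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\Coup}{\mathcal{M}(\p,\q)}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof that the Quadratic Transportation Metric\\
Can Be Approximated in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Altschuler, Bach, Rudi and Weed proved that, in any fixed dimension, the squared $2$-Wasserstein distance between two discrete distributions can be approximated additively in near-linear time, together with a coupling that attains the approximation. We give a short, self-contained proof of their bound, including its explicit dependence on the dimension and the precision. We cut both distributions into slices of equal mass and match the slices by the classical auction algorithm. Every matching of slices is already an exact coupling of the original distributions, so no marginal ever has to be rounded or repaired. The resulting algorithm is deterministic, and for fixed dimension and precision it runs in linear time.
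\end{abstract}

\section{Introduction}

The quadratic transportation metric, or $2$-Wasserstein distance, is a standard way to compare probability distributions in statistics, learning and graphics. For distributions $\p$ and $\q$ on $\RR^d$, its square is
\[
W_2^2(\p,\q) := \min \EE\,\|X-Y\|^2 ,
\]
where the norm is Euclidean and the minimum runs over all couplings, that is, all joint laws with $X\sim\p$ and $Y\sim\q$.

When the distributions have $n$ atoms, this is a linear program in $n^2$ variables. Altschuler, Bach, Rudi and Weed~\cite{ABRW18} showed that it can nevertheless be solved to additive error $\eps$ in time nearly linear in $n$. Their proof draws on four earlier results: a low-rank approximation of the Gaussian kernel, the characterization of entropy-regularized optima, a convergence rate for Sinkhorn scaling, and a procedure that corrects the marginals of an approximate coupling. They later remarked that the kernel approximation can be replaced by moving the points to a net~\cite{ABRN19}. One must then still solve a weighted transport problem on the net, correct its marginals, and carry the solution back to the original points.

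\begin{question}
How much of this work does the theorem really need?
\end{question}

We show that it needs only a volume bound, a way of cutting an interval into equal parts, and a one-paragraph analysis of an auction.

\subsection{Problem statement}

The input consists of $n\ge2$ points $x_1,\dots,x_n$ in the Euclidean unit ball of $\RR^d$ and two vectors $\p,\q$ in the probability simplex $\Delta_n$. Put $C_{ij}:=\|x_i-x_j\|^2\in[0,4]$, and let $\Coup$ be the set of nonnegative matrices with row sums $\p$ and column sums $\q$. Thus $W_2^2(\p,\q)$ is the minimum of $\langle C,P\rangle:=\sum_{ij}C_{ij}P_{ij}$ over $P\in\Coup$.

\begin{problem}\label{prob}
For a given $\eps\in(0,1)$, find a coupling $\hat P\in\Coup$ and its cost $\hat W=\langle C,\hat P\rangle$, with $\hat W\le W_2^2(\p,\q)+\eps$.
\end{problem}

Feasibility gives $\hat W\ge W_2^2(\p,\q)$, so $\hat W$ is an additive approximation. The coupling is to be returned in \emph{factored form}, as a sum of rank-one matrices. Running time counts arithmetic operations and comparisons on real numbers.\footnote{The same count is used in~\cite{ABRW18}, except that the Sinkhorn step, whose numbers can be exponentially large, is charged an extra factor $O(\eps^{-1}\log n)$ for word length. Algorithm~\ref{alg} forms no such numbers. In Appendix~\ref{app} we allow for that factor.}

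\subsection{Our results}

We reprove the main theorem of~\cite{ABRW18}, without its logarithmic factors.

\begin{theorem}[Simplified bound]\label{thm:short}
Problem~\ref{prob} can be solved deterministically in time
\[
O\left(\frac{n}{\eps^3}\Big(\frac{150}{\eps}\Big)^d\right).
\]
\end{theorem}

Theorem~\ref{thm:main} is the precise form. It gives the explicit bound of~\cite[Theorem~2]{ABRW18} for every $n$, $d$ and $\eps$, and for arbitrary weights. The whole proof is in Sections~\ref{sec:prelim} and~\ref{sec:main}, and it quotes no outside result.

Our algorithm differs from the one in~\cite{ABRW18}, and this is the source of the simplification. Since their Theorem~2 is worded as a guarantee for their own algorithm, Appendix~\ref{app} also gives a direct proof for that algorithm. The main text does not use the appendix.

\subsection{Our techniques}

Group the points into $m$ small clusters, list them cluster by cluster, and cut the mass of $\p$ along this list into $N=O(m/\eps)$ equal parts. Do the same for $\q$. This gives probability vectors $u_a$ and $v_b$, which we call \emph{slices}, with
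\[
\p=\frac1N\sum_{a=1}^N u_a ,\qquad \q=\frac1N\sum_{b=1}^N v_b .
\]
We keep the slices as they are, instead of replacing them by representative points. Then for \emph{every} permutation $\sigma$ the matrix $\frac1N\sum_a u_av_{\sigma(a)}^\top$ lies in $\Coup$, is in factored form, and has cost exactly $\frac1N\sum_a u_a^\top Cv_{\sigma(a)}$. What remains is an ordinary $N\times N$ assignment problem. Little is lost in this reduction, because fewer than $m$ slices on each side meet more than one cluster. The assignment problem is so small that the most naive auction solves it in time.

\subsection{Related work}

The simplest earlier route to the theorem that we know is the remark closing Section~2 of~\cite{ABRN19}, for which the authors thank Piotr Indyk: round the input to a net and run Sinkhorn scaling there. The use of a net, and the fact that it improves the running time of~\cite{ABRW18}, are thus not new. Grids were used earlier for additive estimates of $W_1$~\cite{DNNR09}. More recent methods combine a coarsening of the input with an exact solver~\cite{BGGS21,JP26,Mag26}; in particular, Jacobs and Phillips~\cite{JP26} get a better dependence on $\eps$ in fixed dimension from almost-linear-time minimum-cost flow. Multiplicative approximation is a different problem, for which see~\cite{AS14,LR21}.

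Written out in full, the route of~\cite{ABRN19} needs the convergence analysis of Sinkhorn scaling, the bound on the entropic bias and the correction of marginals from~\cite{AWR17,DGK18}, followed by a lifting step from the net. One could substitute the combinatorial solvers of Lahn, Mulchandani and Raghvendra~\cite{LMR19} or Lahn, Raghvendra and Zhang~\cite{LRZ22}. The latter is closest to our argument. It rounds supplies down and demands up, replaces points by unit copies, and approximately solves an unbalanced matching problem. The true marginals must then be restored and the plan lifted. In our proof a single exact decomposition replaces the rounding, the restoration and the lifting, and the matching problem is balanced.

Each of our ingredients has a history. The auction is due to Bertsekas~\cite{Ber88}; auctions with a fixed price increment were studied by Demange, Gale and Sotomayor~\cite{DGS86}. Lemma~\ref{lem:auction} is the standard analysis (compare~\cite[Theorem~22]{MT20}), and auctions on unit copies were applied to transportation in~\cite{BC89}. Chevallier~\cite{Che18} decomposes a measure into small pieces of equal mass in order to bound quantization error. Cutting cumulative mass at equally spaced levels is familiar from stratified resampling~\cite{Kit96}, and mixtures of product measures are the factored couplings of~\cite{FHN19}. Our contribution is the short proof obtained by matching the slices themselves.

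\section{Preliminaries}\label{sec:prelim}

We write $[N]:=\{1,\dots,N\}$, and $u(i)$ for the $i$th entry of a slice $u$. Logarithms are natural, and all implied constants are absolute. Throughout this section $\delta\in(0,1]$.

\subsection{Cutting a distribution into slices}

\begin{lemma}\label{lem:cluster}
The points can be partitioned into $m\le\min\{n,(3/\delta)^d\}$ clusters of diameter at most $2\delta$ in time $O(nmd)$.
\end{lemma}

\begin{proof}
While points remain, choose one as a center and remove, as one cluster, all remaining points within distance $\delta$ of it. Each round takes time $O(nd)$. The centers are more than $\delta$ apart, so the balls of radius $\delta/2$ around them are disjoint. These balls lie in a ball of radius $3/2$, and comparing volumes gives $m\le(3/\delta)^d$.
\end{proof}

Call a vector in $\Delta_n$ \emph{mixed} if its support meets more than one cluster.

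\begin{lemma}\label{lem:slice}
Given the clusters, $\p\in\Delta_n$ and an integer $N\ge1$, one can compute in time $O(nN)$ vectors $u_1,\dots,u_N\in\Delta_n$ with average $\p$, fewer than $m$ of which are mixed.
\end{lemma}

\begin{proof}
Tile $[0,N]$ by intervals $L_i$ of length $N\p_i$, placed cluster by cluster. Let $u_a(i)$ be the length of $L_i\cap[a-1,a]$. Then $\sum_iu_a(i)=1$ and $\sum_au_a(i)=N\p_i$. If $u_a$ is mixed, the open interval $(a-1,a)$ contains one of the $m-1$ boundaries between consecutive clusters.
\end{proof}

\subsection{Matching by auction}

Given $c\in[0,4]^{N\times N}$, the procedure $\textsc{Auction}(c,\delta)$ starts with every row free and with a price $y_b=0$ on every column $b$. As long as some row $a$ is free, that row makes a \emph{bid}: it takes a column $b$ minimizing $c_{ab}+y_b$, the previous holder of $b$ (if any) becomes free, and $y_b$ rises by $\delta$.

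\begin{lemma}\label{lem:auction}
The auction stops in time $O(N^2/\delta)$. If $\sigma(a)$ is the column then held by row $a$, the permutation $\sigma$ and the final prices satisfy
\begin{equation}\label{eq:cs}
c_{a\sigma(a)}+y_{\sigma(a)}\le c_{ab}+y_b+\delta\qquad\text{for all }a,b\in[N].
\end{equation}
\end{lemma}

\begin{proof}
A column that has received a bid is held from then on. So while a row is free, some column still has price $0$, and the column $b$ chosen in a bid satisfies $y_b\le c_{ab}+y_b\le4$ before its price rises. Hence each column receives at most $4/\delta+1$ bids, and each bid takes time $O(N)$. Inequality~\eqref{eq:cs} holds for row $a$ just after its last bid. Afterwards the price of its column is unchanged, and the other prices can only rise.
\end{proof}

\section{Approximating $W_2^2$ in linear time}\label{sec:main}

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Require points $x_1,\dots,x_n$ in the unit ball, $\p,\q\in\Delta_n$, $\eps\in(0,1)$
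\State Set $\delta\gets\eps/25$, form $m$ clusters, and set $N\gets\lceil m/\delta\rceil$ \Comment Lemma~\ref{lem:cluster}
\State Cut $\p$ into $u_1,\dots,u_N$ and $\q$ into $v_1,\dots,v_N$ \Comment Lemma~\ref{lem:slice}
\State $c_{ab}\gets u_a^\top Cv_b$ for all $a,b\in[N]$ \Comment Formula~\eqref{eq:moments}
\State $\sigma\gets\textsc{Auction}(c,\delta)$ \Comment Lemma~\ref{lem:auction}
\State \Return $\hat P=\frac1N\sum_au_av_{\sigma(a)}^\top$ and $\hat W=\frac1N\sum_ac_{a\sigma(a)}$
\end{algorithmic}
\caption{Slice and match.}
\label{alg}
\end{algorithm}

Each $c_{ab}$ is an average of entries of $C$, so it lies in $[0,4]$, as the auction requires. Neither $C$ nor $\hat P$ is ever written out entry by entry.

\begin{theorem}\label{thm:main}
Let $x_1,\dots,x_n$ lie in the unit ball of $\RR^d$, let $\p,\q\in\Delta_n$, and let $\eps\in(0,1)$. Algorithm~\ref{alg} outputs a coupling $\hat P\in\Coup$ in factored form and its cost $\hat W=\langle C,\hat P\rangle\le W_2^2(\p,\q)+\eps$. Its running time is
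\begin{equation}\label{eq:ours}
O\left(\frac{nm}{\eps^2}\Big(d+\frac1\eps\Big)\right),\qquad\text{where } m\le\min\{n,(75/\eps)^d\},
\end{equation}
and in particular it is
\begin{equation}\label{eq:theirs}
O\left(n\,\frac{d\log n}{\eps^2}\Big(e+\frac{900\log n}{\eps d}\Big)^{d+1}\right).
\end{equation}
\end{theorem}

We first show that an optimal coupling induces a cheap random pairing of the slices.

\begin{lemma}\label{lem:pair}
There is a random pair $(A,B)$, with each of $A$ and $B$ uniform on $[N]$, such that $\EE\,c_{AB}\le W_2^2(\p,\q)+24\delta$.
\end{lemma}

\begin{proof}
Draw indices $(I,J)$ from an optimal coupling. Given these, choose $A=a$ with probability $u_a(I)/(N\p_I)$, and choose $B=b$ with probability $v_b(J)/(N\q_J)$. Then $\Pr[A=a]=\sum_iu_a(i)/N=1/N$, and likewise for $B$. Moreover, $I$ lies in the support of $u_A$ and $J$ in that of $v_B$.

Suppose that neither $u_A$ nor $v_B$ is mixed, and let $i$ and $j$ lie in their respective supports. Then $\|x_i-x_I\|\le2\delta$ and $\|x_j-x_J\|\le2\delta$. The distances $\|x_i-x_j\|$ and $\|x_I-x_J\|$ therefore differ by at most $4\delta$, and their sum is at most $4$, so $C_{ij}\le C_{IJ}+16\delta$. Averaging gives $c_{AB}\le C_{IJ}+16\delta$.

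The remaining event has probability at most $2m/N\le2\delta$, and on it $c_{AB}\le4$. Thus $\EE\,c_{AB}\le\EE\,C_{IJ}+16\delta+8\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Approximation guarantee.}
The matrix $\hat P$ is nonnegative, with row sums $\frac1N\sum_au_a=\p$ and column sums $\frac1N\sum_av_{\sigma(a)}=\q$. Its cost is $\hat W$ by the definition of $c$. Apply~\eqref{eq:cs} to the pair $(A,B)$ of Lemma~\ref{lem:pair} and take expectations. Both $\sigma(A)$ and $B$ are uniform, so the prices cancel, leaving
\[
\hat W=\EE\,c_{A\sigma(A)}\le\EE\,c_{AB}+\delta\le W_2^2(\p,\q)+25\delta=W_2^2(\p,\q)+\eps .
\]

\paragraph{Runtime guarantee.}
For $u\in\RR^n$ put $\mu(u):=\sum_iu(i)x_i$ and $s(u):=\sum_iu(i)\|x_i\|^2$, and let $\bone$ be the all-ones vector. Expanding the square gives
\begin{equation}\label{eq:moments}
u^\top Cv=s(u)\,\bone^\top v+s(v)\,\bone^\top u-2\langle\mu(u),\mu(v)\rangle .
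\end{equation}
So line~3 takes time $O(nNd)$ for the moments of the slices and $O(N^2d)$ for the entries of $c$. By Lemmas~\ref{lem:cluster}--\ref{lem:auction}, the other lines take time $O(nmd+nN+N^2/\eps)$. Since $N=O(m/\eps)$ and $m\le n$, this proves~\eqref{eq:ours}.

Now let $\Lambda:=e+900\log n/(\eps d)$. If $d\ge\log n$, then $m\le n\le e^d\le\Lambda^d$. If $d<\log n$, then $m\le(75/\eps)^d\le\Lambda^d$. Also $d+1/\eps\le d\Lambda$. Hence~\eqref{eq:ours} is $O(nd\,\eps^{-2}\Lambda^{d+1})$, which proves~\eqref{eq:theirs}. \qed

\medskip
Theorem~\ref{thm:short} follows from~\eqref{eq:ours}, because $d+1/\eps\le2^d/\eps$.

The output has $N=O(m/\eps)$ rank-one terms. If fewer are wanted, redistribute the mass of each $u_a$ inside each cluster in proportion to $\p$, just after line~2. Lemma~\ref{lem:slice} remains true, and the unmixed slices of each cluster now coincide. Collecting equal slices writes $\hat P$ with fewer than $2m$ terms.

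\section{Conclusion}

The near-linear additive approximation of $W_2^2$ reduces to a single small assignment problem whose solutions are exact couplings. The quadratic form of the cost was used only to evaluate $c$ quickly. The error analysis needs no more than a bounded Lipschitz cost.

The argument does not give a multiplicative guarantee, since a slice can have positive diameter even when $\p=\q$. It would be interesting to know whether slicing at several scales can do so with a comparably short proof.

\appendix
\section{The same guarantee for the original algorithm}\label{app}

In the algorithm of~\cite{ABRW18}, the logarithms of the scaling factors can play the part of our prices. This lets us compare the output directly with an optimal coupling, without introducing a regularized program. The kernel expansion is the one used in~\cite{ABRW18}. The iteration count adapts~\cite{AWR17,DGK18}, and the final correction is from~\cite{AWR17}.

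We use two textbook facts~\cite{CT06}. A distribution on $k$ points has entropy at most $\log k$. For probability vectors $\alpha$ and $\beta$, Pinsker's inequality states that $\KL(\alpha\|\beta):=\sum_i\alpha_i\log(\alpha_i/\beta_i)\ge\frac12\|\alpha-\beta\|_1^2$. Logarithms of matrices are taken entrywise, and
\[
D(G,G'):=\|(G-G')\bone\|_1+\|(G-G')^\top\bone\|_1
\]
measures the discrepancy between marginals.

The algorithm sets $\eta=20\eps^{-1}\log n$, $M=\lceil15\eta\rceil$ and $\tau=\eps/80$. It uses the targets $\p'=(1-\tau)\p+\frac\tau n\bone$ and $\q'=(1-\tau)\q+\frac\tau n\bone$; write $R:=\p'\q'^\top$. Starting from
\[
(F_0)_{ij}=e^{-\eta\|x_i\|^2-\eta\|x_j\|^2}\sum_{\ell=0}^{M-1}\frac{(2\eta\langle x_i,x_j\rangle)^\ell}{\ell!},
\]
it obtains $F_1,F_2,\dots$ by alternately rescaling the rows to have sums $\p'$ and the columns to have sums $\q'$. With $E_k:=D(F_k,R)$, it stops at the first $T$ for which $E_T\le\eps/20$.\footnote{This is the Sinkhorn iteration described in the text of~\cite{ABRW18}. In the pseudocode printed there, the loop test should be reversed and the updates should multiply the current scaling factors.} It then scales down the rows of $F_T$ whose sums exceed $\p$, and next the columns whose sums exceed $\q$, until the excess is gone. The row and column deficits are now nonnegative vectors with a common total $w$. Adding their outer product divided by $w$ (or nothing, if $w=0$) gives $\hat P\in\Coup$.

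\begin{proposition}
This coupling satisfies $\langle C,\hat P\rangle\le W_2^2(\p,\q)+\eps$. Its factored form and its cost are computed within the bound~\eqref{eq:theirs}, even if each operation is charged $O(\eps^{-1}\log n)$.
\end{proposition}

\begin{proof}
\emph{Prices.} Put $t=2\eta\langle x_i,x_j\rangle$, so that $|t|\le2\eta$. Taylor's theorem, $M!\ge(M/e)^M$ and $M\ge2e^2\eta$ give
\[
\big|e^{\eta C_{ij}}(F_0)_{ij}-1\big|=\Big|e^{-t}\sum_{\ell<M}\frac{t^\ell}{\ell!}-1\Big|\le\frac{e^{|t|}|t|^M}{M!}\le e^{2\eta-M}\le\frac14 .
\]
So $F_0$ is positive, and $\Theta:=\eta C+\log F_0$ has entries in $[-\frac12,\frac12]$. The trace of $F_0$ is at least $3/2$, so the algorithm does not stop at $k=0$.

For $k\ge1$, the matrix $F_k$ has total mass $1$, and $Z_k:=\log F_k-\log F_0$ has entries of the form $f_i+g_j$. A row step sets $e^{f_i}=\p'_i/\sum_j(F_0)_{ij}e^{g_j}$, whence
\[
\max f-\min f\le\log(n/\tau)+4\eta+1\le5\eta .
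\]
The same bound holds for $g$, which starts at $0$. Therefore any two matrices $G,G'$ of total mass $1$ satisfy
\begin{equation}\label{eq:prices}
|\langle Z_k,G-G'\rangle|\le\tfrac52\eta\,D(G,G').
\end{equation}

\emph{Number of steps.} Suppose that at least $S\ge2$ steps are made, and let $1\le k<S$. One marginal of $F_k$ is on target, and $\langle Z_{k+1}-Z_k,R\rangle$ equals $\KL(\p'\|F_k\bone)$ or $\KL(\q'\|F_k^\top\bone)$ for the other. It is thus at least $E_k^2/2$. Also $\langle Z_S-Z_k,F_k\rangle=-\KL(F_k\|F_S)\le0$. By~\eqref{eq:prices},
\[
\sum_{\ell=k}^{S-1}E_\ell^2\le2\langle Z_S-Z_k,R\rangle\le2\langle Z_S-Z_k,R-F_k\rangle\le10\eta E_k .
\]
For $1\le k\le S$ put $z_k:=\eta\eps/2+\sum_{\ell=k}^{S-1}E_\ell^2$. If $k<S$, then $E_k>\eps/20$, so $z_{k+1}\le z_k\le20\eta E_k$ and
\[
\frac1{z_{k+1}}-\frac1{z_k}=\frac{E_k^2}{z_kz_{k+1}}\ge\frac1{400\eta^2}.
\]
Summing gives $S-1\le400\eta^2/z_S=800\eta/\eps$. Hence the iteration stops, with $T=O(\eps^{-2}\log n)$.

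\emph{Approximation.} Let $P^*$ be an optimal coupling. Then $D(F_T,P^*)\le\eps/20+4\tau=\eps/10$. We have $\eta C=\Theta+Z_T-\log F_T$ and $\langle\log F_T,P^*\rangle\le0$, so~\eqref{eq:prices} and the entropy bound give
\[
\eta\langle C,F_T-P^*\rangle\le1+\frac{\eta\eps}4+2\log n\le\frac{\eta\eps}2 .
\]
The mass $w$ removed in the correction is at most the total excess of the marginals of $F_T$ over $\p$ and $\q$, so $w\le\eps/10$. Removing mass does not raise the cost, and adding mass $w$ raises it by at most $4w$. Thus $\langle C,\hat P\rangle\le W_2^2(\p,\q)+\eps/2+2\eps/5$.

\emph{Runtime.} By the multinomial theorem, $F_0$ is the Gram matrix of the features $e^{-\eta\|x\|^2}(2\eta)^{|\gamma|/2}x^\gamma/\sqrt{\gamma!}$, indexed by multi-indices $\gamma$ with $|\gamma|<M$. Their number is
\[
r=\binom{M-1+d}{d}\le\Big(e+\frac{e(M-1)}d\Big)^d\le\Lambda^d .
\]
Computing the features in order of degree takes $O(nrd)$ operations. Each rescaling takes $O(nr)$, as does the correction. Applying~\eqref{eq:moments} to the at most $r+1$ rank-one terms of $\hat P$ gives its cost in $O(nrd)$. The total is $O(n\Lambda^d(d+\eps^{-2}\log n))$. Since $d+\eps^{-1}\log n\le d\Lambda$, this stays within~\eqref{eq:theirs} after multiplication by $\eps^{-1}\log n$.
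\end{proof}

\end{document}
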